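# Minimax Rates for Precision Matrices in High-dimensional DAG Models across the Beta-min Transition

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a $p\times p$ precision matrix whose Cholesky factor has at most $s$ nonzero entries in each row and column, each of absolute value at least $\beta$. We determine how the minimax risk in spectral norm depends on $\beta$. Under the beta-min condition of Lee, Lee and Lin (2019), the minimax rate is $\sqrt{(s+\log p)/n}$, and their posterior attains it. For weaker signals, with $s^{2+\delta}\le n\le p$ and $\log p=s^{o(1)}$, the minimax risk is $n^{-1/2}s^{1-\Gamma/2+o(1)}$. The exponent $\Gamma$ rises continuously from $0$ to $1$ as the signal grows, and it is the value of an obstacle problem in the complex plane. When $\log s=o(\log p)$, the transition starts exactly at the standardized signal level $\sqrt{2\log(p/s)}-\frac2\pi\sqrt{\log s}$. From there up to $\sqrt{2\log(p/s)}$, the exponent follows the semicircle distribution function. Thus a beta-min condition improves the rate by a power of $s$ at signal levels where thresholding cannot separate edges from noise.

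*MSC:* Primary 62C20; secondary 62H12, 62F15.

*Keywords:* DAG model, precision matrix, Cholesky factor, beta-min condition, phase transition.

## 1. Introduction

A large precision matrix can be estimated from few observations only if it has some structure. When the variables have a natural order, a convenient structure is sparsity of the Cholesky factor, which corresponds to a sparse Gaussian directed acyclic graph (DAG). The spectral norm is a natural loss here, because it controls all eigenvalues and all quadratic forms at once.

Minimax spectral rates are known for sparse covariance matrices (Cai and Zhou, 2012), sparse precision matrices (Cai, Liu and Zhou, 2016) and bandable Cholesky factors (Liu and Ren, 2020). For sparse Cholesky factors, Verzelen (2010) obtained minimax rates in Kullback–Leibler and Frobenius loss. None of these classes bounds the nonzero entries from below.

The Bayesian theory relies on such a lower bound, the *beta-min condition*. Cao, Khare and Ghosh (2019) obtained the spectral posterior convergence rate $s^2\sqrt{\log p/n}$. Lee, Lee and Lin (2019) improved it to $s^{3/4}\sqrt{(s+\log p)/n}$ with the empirical sparse Cholesky (ESC) prior. They also found that the minimax rates for the Cholesky factor differ with and without the beta-min condition. They gave no lower bound for the precision matrix, and their beta-min results concern signals strong enough for exact graph recovery. This leaves open what a beta-min condition of a given strength is worth for estimating the precision matrix.

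We answer this question in three steps. First, we show that the ESC posterior is minimax for strong signals, with a rate faster than the known one by the factor $s^{3/4}$. Second, in our main result, we find the exact exponent of the minimax risk throughout the passage from the rate $s/\sqrt n$ to the rate $\sqrt{s/n}$. Third, we evaluate this exponent. For example, suppose that $\log s=o(\log p)$ and that the standardized signal level is $\sqrt{2\log(p/s)}+t\sqrt{\log s}$. For $-2/\pi\le t\le0$, the minimax risk is then
$$
n^{-1/2}\,s^{\,1-\frac12F_{\rm sc}(\pi t/2)+o(1)},\qquad F_{\rm sc}(x)=\frac2\pi\int_{-1}^x\sqrt{1-r^2}\,dr .
$$

The transition has a simple origin. In spectral norm, missed edges of equal sign add up, whereas centered errors largely cancel. A good estimator therefore need not identify the edges. It must be nearly unbiased at every admissible nonzero value and have very small variance at zero. The mean of an estimator is an entire function of a Gaussian location parameter, so the conflict between these two demands is a problem in potential theory.

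The closest result on the value of a beta-min condition is due to Ndaoud (2019). It treats a sparse vector under $\ell_q$ loss, where the gain is at most logarithmic. Collier, Comminges and Tsybakov (2017) estimated the sum of a sparse vector without a beta-min condition.

Our proofs draw on several earlier ideas. The row-wise lower bound follows the spirit of Cai and Zhou (2012). The duality between bias–variance bounds and pairs of priors is due to Donoho and Liu (1991) and Polyanskiy and Wu (2019), and the latter also evaluate it by complex analysis. Wu and Yang (2019) exploit a minimum mass assumption in a related way. We also use debiasing (Zhang and Zhang, 2014; Javanmard and Montanari, 2014) and Hermite expansions of entrywise transformed matrices (Cheng and Singer, 2013).

Section 2 sets up the model, the parameter class and the exponent. Section 3 states the results. All proofs are in the supplement that follows the references.

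## 2. Preliminaries

### 2.1. Norms and Notations

We write $\|\cdot\|$ for the spectral norm, $\|\cdot\|_2$ for the Euclidean norm and $\|\cdot\|_{\max}$ for the largest absolute entry. The positive semidefinite order is $\preceq$, and $I_S$ is the coordinate projection onto $S$. Let $x_+=\max(x,0)$ and $x_-=\max(-x,0)$. A complex number is written $z=x+iy$. The standard normal density is $\phi$. For a scalar $\theta$, the symbols $\mathbb E_\theta$ and $\mathrm{Var}_\theta$ refer to $N(\theta,1)$.

Positive constants $c$ and $C$ do not depend on $n$ and may change from line to line. Put $L=\log s$. We write $a\lessapprox b$ if $a\le s^{o(1)}b$, uniformly in all free variables. Inequalities are asserted for large $n$.

### 2.2. Gaussian DAG Models

We observe $n$ independent vectors from $N_p(0,\Omega^{-1})$, where $p\ge n$. Write
$$\Omega=(I-A)^TD^{-1}(I-A),$$
with $A=(a_{jl})$ strictly lower triangular and $D=\mathrm{diag}(d_j)$. Let $a_j\in\mathbb R^{j-1}$ be the $j$th row of $A$, and let $S_j$ be its support. If $\tilde X_j$ is the $j$th data column and $Z_j$ collects the preceding columns, then
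$$\tilde X_j=Z_ja_j+e_j,\qquad e_j\sim N_n(0,d_jI)\ \text{ independent of }Z_j .$$

### 2.3. Parameter Class

Fix $0<\epsilon_0<1/2$. The class $\mathcal U(s,\beta)$ consists of the precision matrices that satisfy the following conditions.

- **(A1)** All eigenvalues of $\Omega$ lie in $[\epsilon_0,\epsilon_0^{-1}]$.
- **(A2)** Every row of $A$ has at most $s$ nonzero entries.
- **(A3)** Every nonzero entry of $A$ has absolute value at least $\beta$.
- **(A4)** Every column of $A$ has at most $s$ nonzero entries.

This is the class $\mathcal U_p^*$ of Lee, Lee and Lin (2019), with $\beta$ left free. Define
$$\mathfrak M_\Omega=\inf_{\widehat\Omega}\sup_{\mathcal U(s,\beta)}\mathbb E\|\widehat\Omega-\Omega\|,\qquad \mathfrak M_A=\inf_{\widehat A}\sup_{\mathcal U(s,\beta)}\mathbb E\|\widehat A-A\| .$$

Condition (A1) implies $d_j\in[\epsilon_0,\epsilon_0^{-1}]$ and $\|I-A\|\le\epsilon_0^{-1}$. Hence, if $\Omega'$ has factors $(A',D')$ with $\|A'\|\le C$ and $\min_jd_j'\ge c$, then
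$$\|\Omega'-\Omega\|\le C\big(\|A'-A\|+\max_j|d_j'-d_j|\big).\tag{1}$$

### 2.4. Empirical Sparse Cholesky Prior

The ESC prior gives $S_j$ a mass proportional to $\binom{j-1}{|S_j|}^{-1}(c_1p^{c_2})^{-|S_j|}$, up to a maximal size. It gives $d_j$ the density $d_j^{-\nu_0/2-1}$. The nonzero coefficients receive a $g$-prior with precision factor $\gamma_0$, centered at the least squares estimate $\widehat a_{S_j}$. The likelihood is raised to a fixed power $\alpha\in(0,1)$.

Given the supports, the rows are independent under the posterior $\pi_\alpha$, with
$$a_{S_j}\mid d_j\sim N\Big(\widehat a_{S_j},\ \frac{d_j}{\alpha+\gamma_0}(\mathbf X_{S_j}^T\mathbf X_{S_j})^{-1}\Big),\qquad \frac{\alpha n\widehat d_j}{d_j}\sim\chi^2_{\alpha n+\nu_0}.\tag{2}$$
Here $\mathbf X_{S}$ consists of the data columns in $S$, and $n\widehat d_j$ is the residual sum of squares.

We take $c_1,\gamma_0>0$ and $c_2\ge2$ fixed, $\nu_0^2=O(n\log p)$, and the maximal size $\lfloor c_3n/\log p\rfloor$ for a sufficiently small $c_3=c_3(\alpha,\epsilon_0)>0$. Suppose that $s\log p=o(n)$ and
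$$\beta^2=\frac{16\,C_{\rm bm}}{\alpha(1-\alpha)\epsilon_0^2(1-2\epsilon_0)^2}\,\frac{\log p}{n}\quad\text{for a constant }C_{\rm bm}>c_2+2.\tag{3}$$
Theorem 3.1 of Lee, Lee and Lin (2019) then states that the expected posterior probability of the true graph tends to one, uniformly over $\mathcal U(s,\beta)$.

### 2.5. The Transition Exponent

Let $\lambda\in(\sqrt2,\infty]$ and $t>-\lambda$. For finite $\lambda$, put
$$J(v)=\tfrac12\max\{\lambda^2-(\lambda+v)^2,\ -(t-v)_+^2\}.$$
For $\lambda=\infty$, put $J(v)=\infty$ if $v<0$ and $J(v)=-\frac12(t-v)_+^2$ if $v\ge0$. In both cases let
$$W(x)=\inf_{v\in\mathbb R}\{(x-v)^2+J(v)\},\qquad Q(x+iy)=1+y^2-W(x).$$
Let $\mathcal S$ be the set of subharmonic functions $u$ on $\mathbb C$ such that
$$u\le Q\ \text{ on }\mathbb C,\qquad u\le0\ \text{ on the real half-line }[t,\infty).$$
The *transition exponent* is
$$\Gamma(\lambda,t)=\min\Big\{1,\ \sup\{u(x):u\in\mathcal S,\ x\in\mathbb R,\ x\ge-\lambda\}\Big\}.$$

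In the application, $s^{1+J(v)}$ is roughly the number of standardized observed entries in a row that can lie near $\sqrt{2\log(p/s)}+v\sqrt{\log s}$. The constraint $u\le Q$ expresses a variance bound. The constraint on the half-line expresses a bias bound.

## 3. Main Results

### 3.1. Minimax Posterior Convergence Rate under a Strong Beta-min Condition

**Theorem 3.1 (Minimaxity of the ESC posterior).** *Assume $s\log p=o(n)$ and (3), and take the prior of Section 2.4. For some constant $K$,*
$$\sup_{\Omega_0\in\mathcal U(s,\beta)}\mathbb E_{\Omega_0}\,\pi_\alpha\Big(\|\Omega-\Omega_0\|\ge K\sqrt{\frac{s+\log p}{n}}\ \Big|\ \mathbf X\Big)\to0 .$$
*Moreover, $\mathfrak M_\Omega\ge c\sqrt{(s+\log p)/n}$.*

Compared with Theorem 3.6 of Lee, Lee and Lin (2019), the factor $s^{3/4}$ is removed, and so is the requirement $s^{3/2}(s+\log p)=o(n)$. This is the easy end of the problem, since the graph can be recovered exactly.

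### 3.2. Minimax Rates across the Beta-min Transition

We use the following asymptotic regime.

**Condition (R).** For a fixed $\delta\in(0,1]$, we have $s^{2+\delta}\le n\le p$ and $\log\log p=o(\log s)$. For some $\lambda\in(\sqrt2,\infty]$ and some real $t>-\lambda$,
$$\sqrt{\frac{2\log(p/s)}{\log s}}\to\lambda,\qquad \epsilon_0\beta\sqrt n=\sqrt{2\log(p/s)}+(t+o(1))\sqrt{\log s}.$$

A finite $\lambda$ covers the case where $s$ and $p$ are powers of $n$. The value $\lambda=\infty$ means $\log s=o(\log p)$; an example is $s=n^{1/3}$ and $p=n^{\log n}$.

**Theorem 3.2 (Minimax rates for $\Omega$ and $A$).** *Under Condition (R), both $\mathfrak M_\Omega$ and $\mathfrak M_A$ are equal to*
$$n^{-1/2}\,s^{\,1-\Gamma(\lambda,t)/2+o(1)} .$$

The theorem covers every correlation pattern allowed by (A1), and no irrepresentable condition is involved. The estimator used when $\Gamma=0$ does not rely on (A3). Hence $s^{1+o(1)}/\sqrt n$ is also the minimax rate without a beta-min condition.

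### 3.3. Evaluation of the Exponent

**Theorem 3.3 (Phase diagram).** *The function $t\mapsto\Gamma(\lambda,t)$ is continuous and nondecreasing, and its range is $[0,1]$. It has the following properties.*

*(i) For every $\lambda$, we have $\Gamma(\lambda,t)\ge F_{\rm sc}(\pi t/2)$ if $|t|<2/\pi$, and $\Gamma(\lambda,t)=1$ if $t\ge2/\pi$.*

*(ii) For $\lambda=\infty$,*
$$\Gamma(\infty,t)=\begin{cases}0,&t\le-2/\pi,\\ F_{\rm sc}(\pi t/2),&-2/\pi<t\le0.\end{cases}$$
*If $0<t<2/\pi$, then $\Gamma(\infty,t)\le h^2F_{\rm sc}(\pi t/(2h))$, where $h=(1+t^2/2)^{1/2}$.*

*(iii) For finite $\lambda$, we have $\Gamma(\lambda,t)=0$ if $(\lambda+t)^2\le\lambda^2/2-1$. The same holds if $\lambda\ge2$ and $t\le-1$.*

Consider the case $\log s=o(\log p)$. The beta-min condition gives no polynomial gain up to the sharp threshold
$$\epsilon_0\beta\sqrt n=\sqrt{2\log(p/s)}-\frac2\pi\sqrt{\log s}.$$
At the level $\sqrt{2\log(p/s)}$, the minimax rate is $s^{3/4+o(1)}/\sqrt n$. The known-graph rate $s^{1/2+o(1)}/\sqrt n$ is first reached at some $t^*\in(0.45,2/\pi]$, because the upper bound in (ii) is below $0.99$ at $t=0.45$.

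It is instructive to compare these levels with those for support recovery. In the Gaussian sequence model, no fixed fraction of the support can be recovered in Hamming loss when $t<0$ (Abraham, Castillo and Roquain, 2024). Nevertheless, the spectral risk has already improved by a power of $s$ for every $t\in(-2/\pi,0)$.

**Remark 3.1.** Hard thresholding does not produce these exponents. Take $\lambda=\infty$, and suppose the standardized entries are observed with independent Gaussian errors. Consider the threshold $\sqrt{2\log(p/s)}+v\sqrt{\log s}$. If $v<0$, it retains more null entries per row than any fixed power of $s$. If $v\ge0$, it removes a fraction $s^{-(t-v)_+^2/2+o(1)}$ of the entries equal to $\beta$, and these errors accumulate along the vector of ones. Its exponent is therefore at most $\min(1,t_+^2)$. This is strictly smaller than $\Gamma$ for all $-2/\pi<t<1$.

**Remark 3.2.** Theorem 3.2 determines the risk up to a factor $s^{o(1)}$. Outside the cases evaluated in Theorem 3.3, we know $\Gamma$ through its variational formula but have no closed form. Our estimator uses $s$, $\beta$ and $\epsilon_0$, and we make no claim about its computational cost. We also do not claim that the ESC posterior is optimal during the transition.

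## References

Abraham, K., Castillo, I. and Roquain, É. (2024). Sharp multiple testing boundary for sparse sequences. *Ann. Statist.* **52**.

Bandeira, A. S. and van Handel, R. (2016). Sharp nonasymptotic bounds on the norm of random matrices with independent entries. *Ann. Probab.* **44** 2479–2506.

Cai, T. T., Liu, W. and Zhou, H. H. (2016). Estimating sparse precision matrix: Optimal rates of convergence and adaptive estimation. *Ann. Statist.* **44** 455–488.

Cai, T. T. and Zhou, H. H. (2012). Optimal rates of convergence for sparse covariance matrix estimation. *Ann. Statist.* **40** 2389–2420.

Cao, X., Khare, K. and Ghosh, M. (2019). Posterior graph selection and estimation consistency for high-dimensional Bayesian DAG models. *Ann. Statist.* **47** 319–348.

Cheng, X. and Singer, A. (2013). The spectrum of random inner-product kernel matrices. *Random Matrices Theory Appl.* **2**.

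Collier, O., Comminges, L. and Tsybakov, A. B. (2017). Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.* **45** 923–958.

Donoho, D. L. and Liu, R. C. (1991). Geometrizing rates of convergence, II and III. *Ann. Statist.* **19** 633–701.

Hörmander, L. (1990a). *An Introduction to Complex Analysis in Several Variables*, 3rd ed. North-Holland.

Hörmander, L. (1990b). *The Analysis of Linear Partial Differential Operators I*, 2nd ed. Springer.

Javanmard, A. and Montanari, A. (2014). Confidence intervals and hypothesis testing for high-dimensional regression. *J. Mach. Learn. Res.* **15** 2869–2909.

Lee, K., Lee, J. and Lin, L. (2019). Minimax posterior convergence rates and model selection consistency in high-dimensional DAG models based on sparse Cholesky factors. *Ann. Statist.* **47** 3413–3437. arXiv:1811.06198.

Liu, Y. and Ren, Z. (2020). Minimax estimation of large precision matrices with bandable Cholesky factor. *Ann. Statist.* **48** 2428–2454.

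Ndaoud, M. (2019). Interplay of minimax estimation and minimax support recovery under sparsity. *Algorithmic Learning Theory*. arXiv:1810.05478.

Polyanskiy, Y. and Wu, Y. (2019). Dualizing Le Cam's method for functional estimation, with applications to estimating the unseens. arXiv:1902.05616.

Tropp, J. A. (2011). Freedman's inequality for matrix martingales. *Electron. Commun. Probab.* **16** 262–270.

Verzelen, N. (2010). Adaptive estimation of covariance matrices via Cholesky decomposition. *Electron. J. Stat.* **4** 1113–1150.

Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* **47** 857–883.

Zhang, C.-H. and Zhang, S. S. (2014). Confidence intervals for low dimensional parameters in high dimensional linear models. *J. R. Stat. Soc. Ser. B* **76** 217–242.

# Supplement

## 4. Proof of Theorem 3.1

**Lemma 4.1.** *Let the sets $S_j$ satisfy (A2) and (A4). Suppose that the rows $r_j$ of a $p\times p$ matrix $E$ are adapted to a filtration. Suppose also that, given the past, $r_j\sim N(0,V_j)$ with $V_j\preceq\sigma^2I_{S_j}$. Then $\|E\|\le C\sigma\sqrt{s+\log p}$ with probability at least $1-2/p$.*

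*Proof.* Given the past, draw $r_j'\sim N(0,\sigma^2I_{S_j}-V_j)$ independently of $r_j$. Each of $r_j\pm r_j'$ has the nonrandom conditional law $N(0,\sigma^2I_{S_j})$. Thus $E=(G_++G_-)/2$, where each $G_\pm$ has independent $N(0,\sigma^2)$ entries on the given support.

By Theorem 3.1 of Bandeira and van Handel (2016), such a matrix with at most $s$ entries per row and column has expected norm at most $C\sigma(\sqrt s+\sqrt{\log p})$. Gaussian concentration finishes the proof. ∎

**Lemma 4.2.** *If $s\beta^2\to0$ and $s+\log p=o(n)$, then $\mathfrak M_A\ge c\sqrt{s/n}$ and $\mathfrak M_\Omega\ge c\sqrt{(s+\log p)/n}$.*

*Proof.* Take $D=I$. Let $A$ vanish except at $s$ fixed positions of the last row, where its entries range over $\{\beta,\beta+n^{-1/2}\}$. These models lie in $\mathcal U(s,\beta)$, and neighboring ones have Kullback–Leibler divergence $1/2$. The last row of $\Omega$ is $(-a_p^T,1)$. Assouad's lemma gives the bound $c\sqrt{s/n}$ for both risks.

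Fano's inequality, applied to the $p$ matrices $I+c\sqrt{\log p/n}\,I_{\{j\}}$, gives the remaining term. ∎

*Proof of Theorem 3.1.* The lower bound is Lemma 4.2. For the upper bound, the selection result quoted in Section 2.4 allows us to use (2) with the true supports.

With probability tending to one, $\mathbf X_{S_j}^T\mathbf X_{S_j}\succeq(n\epsilon_0/2)I$ for all $j$. Since $n\widehat d_j/d_{0j}\sim\chi^2_{n-|S_j|}$, chi-square tail bounds and (2) also give
$$\max_j|d_j-d_{0j}|\le C\sqrt{(s+\log p)/n}$$
with joint probability tending to one.

Let $\widehat A$ have rows $\widehat a_{S_j}$. Given $Z_j$, the $j$th row of $\widehat A-A_0$ is centered Gaussian with covariance $d_{0j}(\mathbf X_{S_j}^T\mathbf X_{S_j})^{-1}$. Replace this row by zero if the eigenvalue bound for $j$ fails, an event determined by $Z_j$. Lemma 4.1 then applies with $\sigma^2=C/n$.

Conditionally on the data and on $D$, the lemma also applies to $A-\widehat A$ on the events above. Inequality (1) completes the proof. ∎

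## 5. Proof of Theorem 3.3

### 5.1. Lemmas for the Proof of Theorem 3.3

**Lemma 5.1.** *The following statements hold.*

*(a) $W'$ exists and is Lipschitz, and $\inf_x\{(x-v)^2-W(x)\}=-J(v)$.*

*(b) $-(t-x)_+^2\le W(x)\le x_-^2$, and $W=J=0$ on $[t_+,\infty)$.*

*(c) The function $u_0(z)=-\mathrm{Re}\,(z-t_+)^2$ lies in $\mathcal S$, and $u_0(z)\le Q(z)-(x-t_+)_+^2$. In particular, $\Gamma\ge0$.*

*(d) If $\lambda<\infty$, then $W(x)\ge\lambda^2/2-(\lambda+x)^2$, so $Q(-\lambda)<0$. If $\lambda=\infty$, then $W(x)\ge x_-^2-t_+^2/2$.*

*Proof.* The function $J(v)+v^2/2$ is convex and lower semicontinuous. Hence $K(v)=J(v)+v^2$ is strongly convex, and its Fenchel conjugate $K^*$ has a Lipschitz derivative. Since $W(x)=x^2-K^*(2x)$ and $K^{**}=K$, part (a) follows.

For (b), use $J(v)\ge-(t-v)_+^2/2$ for all $v$, and $J(v)\le0$ for $v\ge0$. For (c), use $W(x)\le(x-t_+)^2$ and (b). For (d), use $J(v)\ge\{\lambda^2-(\lambda+v)^2\}/2$ if $\lambda<\infty$, and $J\ge-t_+^2/2$ on $[0,\infty)$ if $\lambda=\infty$. ∎

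**Lemma 5.2.** *Let $x_1$ be real, and let $u$ be subharmonic near the disc $|z-x_1|\le1$. Suppose that $u\le M$ on the disc, with $M\ge0$, and that $u\le0$ on $[x_1,x_1+1]$. Then $u(z)\le2M|z-x_1|^{1/2}$ on the disc.*

*Proof.* The map $\zeta=(z-x_1)^{1/2}$ sends the slit disc to a half-disc. There the harmonic measure of the circular arc is at most $\frac4\pi\arctan|\zeta|$. ∎

**Lemma 5.3.** *Let $|t|<2/\pi$ and $Q_0(z)=1+y^2-x_-^2$. Consider the subharmonic functions $u\le Q_0$ with $u\le0$ on $[t,\infty)$. The largest value that any of them takes on the real line is $F_{\rm sc}(\pi t/2)$. It is attained at a point of $(-2/\pi,0)$.*

*Proof.* We write the extremal function in parametric form. Let $a,b>0$ satisfy $a+b=1$ and $b-a=\pi t/2$. For $\mathrm{Re}\,\omega>0$, define
$$S=\frac a\omega-b\omega,\qquad T=\frac2\pi\arctan\frac1\omega=1-\frac2\pi\arctan\omega,$$
$$z=-ST-\frac{2a}\pi,\qquad \Phi=(1-S^2)T+\frac2\pi\Big(b^2\omega-\frac{a^2}\omega\Big).$$
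The identities $1+S^2=(1+\omega^2)(b^2+a^2/\omega^2)$ and $\arctan\omega=\int_0^1\omega(1+r^2\omega^2)^{-1}dr$ give
$$d\Phi=2S\,dz,\qquad z+S=-\frac2\pi\int_0^1\frac{(ar^2+b)\,\omega^2}{1+r^2\omega^2}\,dr.\tag{4}$$

*Boundary values.* We trace the boundary of the first quadrant.

1. As $\omega$ runs through $(0,\infty)$, $z$ increases from $-\infty$ to $t$.
2. For $\omega=i\sigma$ with $\sigma>1$, we have $\mathrm{Re}\,\Phi=0$ and
$$z=\tfrac2\pi\{(a/\sigma+b\sigma)\,\mathrm{artanh}(1/\sigma)-a\}.$$
This increases from $t$ to $\infty$ as $\sigma$ decreases from $\infty$ to $1$.
3. For $\omega=i\sigma$ with $0<\sigma<1$, we have
$$y=a/\sigma+b\sigma,\qquad x=\tfrac2\pi\{y\,\mathrm{artanh}\,\sigma-a\},\qquad S=-iy,\qquad \mathrm{Re}\,\Phi=1+y^2 .$$
Here $x$ increases from $0$ to $\infty$ with $\sigma$. So this arc is the graph of a positive function $y=\chi(x)$ on $(0,\infty)$, and $\chi(0+)=\infty$.

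The monotonicity in items 2 and 3 holds because the power series in $1/\sigma$ and $\sigma$ have nonnegative coefficients beyond the constant term.

As $\omega\to\infty$, we have $z\to t$ and $\Phi\to0$. As $\omega\to i$, we have $\mathrm{Re}\,z\to\infty$, while $\mathrm{Im}\,z$ and $\mathrm{Re}\,\Phi$ stay bounded. Near $\omega=0$, we have $z=-a/\omega+O(\omega)$. By (4), $z^2+\Phi$ has a bounded derivative there, so it is holomorphic at $0$. Approaching $0$ along the third arc shows that
$$\mathrm{Re}(z^2+\Phi)\to1\qquad(\omega\to0).\tag{5}$$
The fourth quadrant is the mirror image. It follows that $Q_0(z)-\mathrm{Re}\,\Phi$ is bounded above on the right half-plane.

*Upper bound.* Let $u$ be as in the lemma. The function $u(z(\omega))-\mathrm{Re}\,\Phi(\omega)$ is subharmonic and bounded above. Its upper limits on the boundary are nonpositive, except possibly at $0$, $\pm i$ and $\infty$. By the extended maximum principle, it is nonpositive.

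By (4), $\Phi$ is largest on the positive axis where $S=0$. This is the point $\omega=\sqrt{a/b}$, where $z=-2a/\pi$. The value there is
$$\frac2\pi\Big\{\arctan\sqrt{b/a}+(b-a)\sqrt{ab}\Big\}=F_{\rm sc}(b-a).$$

*Attainment.* Let $\mathcal K=\{x>0,\ |y|\ge\chi(x)\}$. Apply the argument principle to the first quadrant, with small neighborhoods of $0$ and $i$ removed. By the boundary behavior above, $z$ maps the quadrant conformally onto $\{y>0\}\setminus\mathcal K$.

Define $u=\mathrm{Re}\,\Phi$ on this domain and its real boundary. Define $u=1+y^2$ on $\mathcal K$, and put $u(\bar z)=u(z)$. Then $u$ is continuous and vanishes on $[t,\infty)$. It is harmonic off $\mathcal K\cup[t,\infty)$, with gradient $(2\,\mathrm{Re}\,S,-2\,\mathrm{Im}\,S)$.

By item 3, $u$ is $C^1$ across $\partial\mathcal K$, and its Laplacian equals $2$ in $\mathcal K$. It increases with $|y|$ on both sides of $(t,\infty)$, and the single point $t$ is removable. Hence $u$ is subharmonic.

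Finally, (4) gives $\partial_y(Q_0-u)=2\,\mathrm{Im}(z+S)<0$ on $\{y>0\}\setminus\mathcal K$. An upward vertical ray with $x>0$ meets $\mathcal K$, where $Q_0-u=0$. On a ray with $x\le0$, $Q_0-u\to0$ by (5). Thus $u\le Q_0$. ∎

### 5.2. Completion of the Proof

As $t$ increases, $Q$ increases and the half-line shrinks. So $\Gamma$ is nondecreasing. Since $Q\ge Q_0$ by Lemma 5.1(b), Lemma 5.3 and monotonicity give (i).

Let $\lambda=\infty$. If $t\le0$, then $Q=Q_0$, and the formula in (ii) follows from Lemma 5.3 and monotonicity. If $t>0$ and $u\in\mathcal S$, then $h^{-2}u(hz)\le Q_0(z)$ by Lemma 5.1(d). Lemma 5.3, with $t/h$ in place of $t$, gives the upper bound in (ii).

For (iii), it suffices to show that $W\ge1$ on $[-\lambda,t]$. The first case is immediate from Lemma 5.1(d). In the second case, the same bound gives $W\ge\lambda^2/4\ge1$ on $[-\lambda,-\lambda/2]$. For $-\lambda/2\le x\le0$, the convex function $(x-v)^2+J(v)$ has one-sided derivatives $-2x-\lambda\le0$ and $-2x\ge0$ at $v=0$. So $W(x)=x^2$ there, which is at least $1$ if $x\le-1$.

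Continuity is not used in the proof of Theorem 3.2, and it follows from that theorem. Fix sequences $s$ and $p$ with the given $\lambda$. The finite-sample exponents of $\mathfrak M_A$ converge to $\Gamma(\lambda,t)$ along every sequence $t_n\to t$. A limit in this sense is always continuous. ∎

## 6. Proof of the Upper Bound in Theorem 3.2

The class shrinks as $\beta$ grows, and $\Gamma(\lambda,1)=1$. We may therefore assume $t\le1$. Put $\eta=s^{-\delta/3}$.

### 6.1. A Scalar Rule

**Lemma 6.1.** *Let $\mu=\sqrt{2\log(p/s)}+(t+o(1))\sqrt L$, and let $\gamma=0$ or $0<\gamma<\Gamma$. There exist $R=s^{1-\gamma/2+o(1)}$ and an odd function $g$ with the following properties, where $f(\theta)=\int g(w)\phi(w-\theta)\,dw$.*

- *(g1) $|g(w)-w|\le R$ for all $w$.*
- *(g2) $|f(\theta)-\theta|\le R/s$ and $\mathrm{Var}_\theta\,g\le R^2/s$ for real $|\theta|\ge\mu$.*
- *(g3) $\mathbb E_\theta g^2\le R^2/p$ for real $|\theta|\le\eta$.*
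- *(g4) $|f(\theta)|\le R/p$ for complex $|\theta|\le2\eta$.*

*Proof.* For $\gamma=0$, hard thresholding at $3\sqrt{\log p}$ works, and (g2) holds for every real $\theta$. Now let $\gamma>0$.

Put $w_0=\lambda\sqrt L$ if $\lambda<\infty$, and $w_0=\sqrt{2\log p}$ otherwise. We use the coordinates $w=w_0+\sqrt L\,v$ and $\theta=w_0+\sqrt L\,x$. Then $\mu$ corresponds to some $t_n\to t$, and
$$p\,\phi(w)\lessapprox s^{1+J(v)}.\tag{6}$$

*Step 1: regularization.* Choose $u\in\mathcal S$ and $x_0\ge-\lambda$ with $u(x_0)>\gamma$. By Lemma 5.1(d), $x_0>-\lambda$.

Convolve $u$ with a radial mollifier of radius $\varepsilon$, and subtract $C\sqrt\varepsilon$. By Lemmas 5.1(a,b) and 5.2, the result is a smooth function $u_1\in\mathcal S$ with $u_1\ge u-C\sqrt\varepsilon$. Fix $\varepsilon$ so small that
$$u_2=(1-\varepsilon)u_1+\varepsilon u_0-c'$$
satisfies $u_2(x_0)=\gamma$ for some $c'\ge0$.

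Let $u_2^\#(z)$ be the maximum of $u_2$ on the disc of radius $\{L(1+|z|)\}^{-1}$ about $z$. The same two lemmas give, uniformly,
$$u_2^\#(z)\le Q(z)-\varepsilon(x-t_+)_+^2+o(1)\quad(z\in\mathbb C),$$
$$u_2^\#(x)\le-\varepsilon(x-t_+)^2+o(1)\quad(x\ge t_n).$$

*Step 2: an entire function with a peak at $x_0$.* We use Theorem 4.4.2 of Hörmander (1990a). For subharmonic $\varphi$ on $\mathbb C$, it gives a solution of $\bar\partial\psi=\psi_0$ with
$$\int|\psi|^2e^{-\varphi}(1+|z|^2)^{-2}\le\int|\psi_0|^2e^{-\varphi}.$$
Let $\chi_0$ be a smooth cutoff supported in $|z-x_0|\le1/L$. Take it equal to $1$ on the concentric disc of half the radius, with gradient $O(L)$. Apply the theorem with $\varphi=Lu_2/2$ and $\psi_0=\bar\partial\chi_0/(z-x_0)$.

Then $F=\chi_0-(z-x_0)\psi$ is entire, $F(x_0)=1$, and
$$\int|F|^2s^{-u_2/2}(1+|z|)^{-6}\lessapprox s^{-\gamma/2}.$$
The mean value inequality gives $|F(z)|^2\lessapprox(1+|z|)^8s^{(u_2^\#(z)-\gamma)/2}$. Define
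$$H(z)=F(z)\,\overline{F(\bar z)}\,\Big(\frac{e^z-1}z\Big)^{10}.$$
This function is entire and is nonnegative on $\mathbb R$. Since $|(e^z-1)/z|\le Ce^{x_+}/(1+|z|)$,
$$|H(z)|\lessapprox\frac{e^{-x_+}}{1+y^2}\,s^{(Q(z)-\gamma)/2},\qquad H(x)\lessapprox e^{-x}s^{-\gamma/2}\quad(x\ge t_n).\tag{7}$$
Also $H(x_0)\ge c$, and $|H|\lessapprox1$ within distance $1/L$ of $x_0$. Cauchy's estimate for $H'$ therefore yields
$$\int_{x_0}^\infty H\ge s^{-o(1)}.\tag{8}$$

*Step 3: deconvolution.* Let $k(v)=\sqrt{L/2\pi}\,s^{-v^2/2}$, and define the real function
$$h(v)=\sqrt{\frac L{2\pi}}\int_{\mathbb R}H(x+iy)\,s^{(x+iy-v)^2/2}\,dy .$$
By (7), the integral converges. By Cauchy's theorem, it does not depend on $x$. Optimize the resulting bound over $x$ using Lemma 5.1(a), taking $x=v$ when $v\ge t_+$. This gives
$$|h(v)|\lessapprox e^{-v_+}s^{(1-\gamma-J(v))/2}.\tag{9}$$
In particular, $h=0$ on $(-\infty,0)$ when $\lambda=\infty$.

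For real $x$, the function $v\mapsto h(v)k(x-v)$ is integrable and equals
$$\frac L{2\pi}\int H(x+iy)\,s^{-y^2/2}e^{iLy(x-v)}\,dy .$$
Fourier inversion gives $h*k=H$ on $\mathbb R$.

*Step 4: a step function.* Write $h=h_1+h_2$, where $h_1=h\,1\{v\ge-\lambda\}$. Put
$$G_0(v)=\int_{-\infty}^vh_1,\qquad N=G_0(\infty).$$
If $\lambda=\infty$, then $h_2=0$, and $N=\int H\ge s^{-o(1)}$ by (8).

If $\lambda<\infty$, then (9) and $\lambda^2>2$ give $|h(v)|\lessapprox s^{-\gamma/2+(\lambda+v)^2/4}$. Hence
$$|G_0*k(-\lambda)|\lessapprox s^{-\gamma/2},\qquad |h_2*k(x)|\lessapprox s^{-\gamma/2-(\lambda+x)^2/2}\quad(x\ge-\lambda).$$
We have the identity
$$N-G_0*k(x)=\int_x^\infty(H-h_2*k).$$
Taking $x=-\lambda$ and using (8), we again get $N\ge s^{-o(1)}$.

Set $G(w)=G_0(v)/N$. This function is absolutely continuous and vanishes for $w\le0$. In both cases, the last identity and (7) give
$$|\mathbb E_\theta G-1|\lessapprox e^{-x}s^{-\gamma/2}\qquad(\theta\ge\mu).\tag{10}$$

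*Step 5: the rule.* Let
$$g_+(w)=wG(w)-G'(w),\qquad g(w)=g_+(w)-g_+(-w).$$
There is a point $v^*\in[0,t_+]$ such that $J$ is nonincreasing between $-\lambda$ and $v^*$, and is nondecreasing and nonpositive after $v^*$. Integrate (9) from the left to bound $G$ when $v<v^*$. Integrate it from the right to bound $G-1$ when $v\ge v^*$. For $w\ge0$, this gives
$$g(w)^2\lessapprox(1+w)^2s^{1-\gamma-J(v)},\qquad (g(w)-w)^2\lessapprox1+s^{1-\gamma-J(v)}.\tag{11}$$

Since $J(v)\ge-1/2$ for $w\ge0$, property (g1) follows.

For (g3), use (6) and (11) on $|w|\le3\sqrt{\log p}$, where $\phi(w-\theta)\le2\phi(w)$. Use (g1) and the Gaussian tail elsewhere.

For (g2), we may take $\theta\ge\mu$. Stein's identity gives $\mathbb E_\theta g_+=\theta\,\mathbb E_\theta G$. So (10) gives $|\mathbb E_\theta g_+-\theta|\lessapprox s^{-\gamma/2}$. On $w<0$ we have $\phi(w-\theta)\le\phi(w)$. This half-line adds at most $(\mathbb E_0g^2)^{1/2}\lessapprox s^{-\gamma/2}$ to the bias, because $p\ge s^2$.

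For the variance, consider the bounded set of $v\in[-\lambda,t_+]$ with $J(v)<\infty$. On this set, $\phi(w-\theta)\lessapprox s^{J(v)}$. Beyond $t_+$ we have $J=0$. Thus (11) gives $\mathbb E_\theta(g(w)-w)^2\lessapprox s^{1-\gamma}$, and (g2) follows.

It remains to obtain (g4). If $\lambda=\infty$, then $g$ vanishes on $|w|<\sqrt{2\log p}$, and (g4) follows from (g1) and the Gaussian tail.

If $\lambda<\infty$, then $p\le s^C$. Let $c_m$ be the orthonormal Hermite coefficients of $g$, so that
$$f(\theta)=\sum_mc_m\theta^m/\sqrt{m!},\qquad \sum_mc_m^2=\mathbb E_0g^2\le R^2/p.\tag{12}$$
Fix $m_0$ such that $(2\eta)^{m_0}\le p^{-1/2}$. Hermite polynomials are linearly independent on $[-1,1]$. So some odd function supported on $[-1,1]$, and bounded by $CR/\sqrt p\le CR/s$, has the same coefficients as $g$ up to order $m_0$. Subtract it from $g$. Properties (g1)–(g3) are preserved up to constants, and (12) now gives (g4).

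Finally, enlarge $R$ to absorb all factors $s^{o(1)}$. ∎

### 6.2. The Estimator

Put $\tau=n^{-1/2}\log^2p$, so that $\tau\lessapprox s^{-1-\delta/2}$. Reserve $n_1=\lceil n/\log p\rceil$ observations as a pilot sample, and let $n_2=n-n_1$.

*Pilot estimates.* On the pilot sample, let $\check a_j$ minimize the residual sum of squares over $s$-sparse vectors. Two standard Gaussian bounds hold for all $j$ with probability $1-O(1/p)$:

- every $2s$-sparse vector $\Delta$ satisfies $\|Z_j\Delta\|_2^2\ge cn_1\|\Delta\|_2^2$;
- the projection of $e_j$ on the span of any $2s$ columns of $Z_j$ has squared length at most $Cs\log p$.

The inequality $\|Z_j(\check a_j-a_j)\|_2^2\le2e_j^TZ_j(\check a_j-a_j)$ then gives $\|\check a_j-a_j\|_2^2\le Cs\log p/n_1$. It also shows that the residual sum of squares is $\|e_j\|_2^2+O(s\log p)$.

Let $\check d_j$ be the mean squared residual minus $\tau/2$, clipped to $[\epsilon_0,\epsilon_0^{-1}]$. With probability $1-O(1/p)$, for all $j$,
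$$\|\check a_j-a_j\|_2\le\sqrt s\,\tau,\qquad 0\le d_j-\check d_j\le\tau .\tag{13}$$
We condition on a pilot sample satisfying (13). From now on, $Z_j$, $\tilde X_j$ and $e_j$ refer to the other $n_2$ observations.

*Debiasing.* Let $\widehat\Sigma_j=Z_j^TZ_j/n_2$. As a measurable function of $Z_j$, choose a symmetric matrix $M_j$ such that
$$0\preceq M_j\preceq\epsilon_0^{-1}I,\qquad\|M_j\widehat\Sigma_jM_j-M_j\|_{\max}\le\tau,\qquad|u^T(M_j\widehat\Sigma_j-I)v|\le\sqrt s\,\tau,\tag{14}$$
where the last bound holds for all $2s$-sparse unit vectors $u$ and $v$. If no such matrix exists, put $M_j=0$. By Bernstein's inequality and a net argument, the population inverse $(\mathbb E\widehat\Sigma_j)^{-1}$ satisfies (14) with probability at least $1-p^{-2}$.

Put
$$b_n=\epsilon_0\sqrt{n_2/(1+\tau)},\qquad V_j=(b_n^2/n_2)\,M_j\widehat\Sigma_jM_j .$$
By (14), the diagonal entries of $\check d_jV_j$ are at most $1$. Draw independent variables $\zeta_{jl}\sim N(0,1-\check d_jV_{j,ll})$, and set
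$$Y_j=b_n\big\{\check a_j+n_2^{-1}M_jZ_j^T(\tilde X_j-Z_j\check a_j)\big\}+\zeta_j,\qquad \widehat a_{jl}=g(Y_{jl})/b_n .$$
Here $g$ is given by Lemma 6.1 with $\mu=b_n\beta-1$. This choice is allowed because $b_n\beta=\epsilon_0\beta\sqrt n-o(1)$.

### 6.3. Risk of the Estimator

*Step 1: conditional Gaussian form.* On an enlarged probability space, write $e_j=e_j'+e_j''$. The two parts are independent centered Gaussian vectors, with covariances $(d_j-\check d_j)I$ and $\check d_jI$. Let $\mathcal G_j$ be generated by $e_j'$ and all variables attached to the rows before $j$.

Given $\mathcal G_j$,
$$Y_j\sim N(\theta_j+\xi_j,\,C_j),$$
where $C_j$ is a correlation matrix, $\theta_j=b_na_j$, and
$$\xi_j=b_n(M_j\widehat\Sigma_j-I)(a_j-\check a_j)+b_nn_2^{-1}M_jZ_j^Te_j' .$$

Under (14), the first term of $\xi_j$ has Euclidean norm at most $\sqrt n\,s\tau^2\lessapprox s^{-\delta/2}$ on any $s$ coordinates. The entries of the second term have conditional variance at most $\tau$ given $Z_j$. So all of them are at most $\sqrt\tau\log p=o(s^{-1/2})$ in absolute value, with probability at least $1-p^{-2}$.

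Hence there is an event $\mathcal E_j\in\mathcal G_j$, of probability $1-O(p^{-2})$, on which
$$\|\xi_j\|_{\max}\le\eta,\qquad\|\xi_{j,S_j}\|_2\le1,\qquad\|C_j-C_j^0\|_{\max}\le\tau\ \text{ for some }C_j^0\text{ with }\|C_j^0\|\le2.\tag{15}$$
The matrix $C_j^0$ is obtained by replacing $M_j\widehat\Sigma_jM_j$ with $M_j$ in the term $\check d_jV_j$ of $C_j$.

Let $r_j=g(Y_j)-\theta_j$, with $g$ applied entrywise, and pad $r_j$ with zeros to length $p$. In Steps 2 and 3 we work on $\mathcal E_j$, conditionally on $\mathcal G_j$.

*Step 2: second moments.* Mehler's formula gives
$$\mathrm{Cov}\,g(Y_j)=\sum_{m\ge1}D_mC_j^{\circ m}D_m,\qquad D_m=\mathrm{diag}\big(f^{(m)}(\theta_{jl}+\xi_{jl})/\sqrt{m!}\big).$$
Here $C_j^{\circ m}$ is the entrywise power. The matrix $\sum_mD_m^2$ is the diagonal matrix of variances.

Consider first the coordinates in $S_j$. The corresponding block of $C_j$ has norm at most $2+s\tau\le3$. By Schur's product inequality, so do its entrywise powers. By (g2), the covariance matrix of this block has norm at most $3R^2/s$. The mean of $r_j$ on this block has length at most $R/\sqrt s+1\le2R/\sqrt s$.

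Consider next the coordinates outside $S_j$. An entry of $C_j$ exceeding $2\tau$ in absolute value is at most twice as large as the corresponding entry of $C_j^0$. So, in each row,
$$\sum_{l'}C_{j,ll'}^2\,1\{|C_{j,ll'}|>2\tau\}\le16.\tag{16}$$
It follows that $\|C_j^{\circ m}\|\le16+p(2\tau)^m$ for $m\ge2$. For $m=1$, the same bound follows from (15).

Let $\zeta$ be a standard complex Gaussian variable. For $l\notin S_j$,
$$\sum_{m\ge0}(2\tau)^m\frac{f^{(m)}(\xi_{jl})^2}{m!}=\mathbb E\big|f(\xi_{jl}+\sqrt{2\tau}\,\zeta)\big|^2\le\frac{2R^2}{p^2}.$$
To see the inequality, use (g4) when $\sqrt{2\tau}|\zeta|\le\eta$. Otherwise use $|f(\theta)|^2\le(R^2/p)e^{|\theta|^2}$, which follows from (12), together with $\eta^2/\tau\gg\log p$.

With (g3), this bounds the norm of the covariance matrix of the second block by $18R^2/p$. By (g4), the mean of $r_j$ on that block has squared length at most $R^2/p$. Combining the two blocks, we obtain
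$$\mathbb E(r_jr_j^T\mid\mathcal G_j)\preceq CR^2\big(s^{-1}I_{S_j}+p^{-1}I\big).\tag{17}$$

*Step 3: the length of a row.* Let $U=Y_j-\theta_j-\xi_j$, and put
$$\psi_l=r_{jl}^2\,1\{|U_l|\le4\sqrt{\log p}\}.$$
Then $\psi_l\le4R^2$ by (g1), and $\sum_l\mathbb E\psi_l\le CR^2$ by (17).

By (16) and greedy coloring, the coordinates split into $O(\log^4p)$ groups. Within each group, all correlations are at most $\log^{-2}p$ in absolute value.

Let $m=\lceil\log p\rceil$. Any $m$ or fewer coordinates from one group have a covariance matrix within $O(1/\log p)$ of the identity in spectral norm. On the cube $\|U\|_{\max}\le4\sqrt{\log p}$, their joint density is therefore at most $C^m$ times the standard normal density.

Expanding the $m$th power shows that the $m$th moment of a group sum $\sum\psi_l$ is at most $C^m$ times its value under independence. Under independence, $\mathbb E\exp\{\sum\psi_l/(4R^2)\}\le C$. So the moment is at most $(CmR^2)^m$. Markov's inequality and a union bound give
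$$\mathbb P(\|r_j\|_2^2>B\mid\mathcal G_j)\le p^{-2},\qquad B=CR^2\log^5p .$$

*Step 4: summation over rows.* Let
$$P_j=r_jr_j^T\,1\{\mathcal E_j,\ \|r_j\|_2^2\le B\}.$$
By (17) and (A4), $\sum_j\mathbb E(P_j\mid\mathcal G_j)\preceq CR^2I$.

We use Theorem 1.2 of Tropp (2011). Suppose a symmetric $p\times p$ martingale has increments of norm at most $B$ and predictable quadratic variation of norm at most $\sigma^2$. Then its largest eigenvalue exceeds $x$ with probability at most $p\exp\{-x^2/(2\sigma^2+2Bx/3)\}$.

Apply this to the increments $P_j-\mathbb E(P_j\mid\mathcal G_j)$, with $\sigma^2=CBR^2$. With probability $1-O(1/p)$,
$$b_n^2\|\widehat A-A\|^2=\Big\|\sum_jP_j\Big\|\le CB\log p\lessapprox s^{2-\gamma}.$$

Replace $\widehat A$ by zero if its norm exceeds $2+\epsilon_0^{-1}$. The exceptional events then add only $O(1/p)$ to the risk. Form $\widehat\Omega$ from $\widehat A$ and the $\check d_j$, and use (1) and (13). Both risks are at most $n^{-1/2}s^{1-\gamma/2+o(1)}$. Averaging over the auxiliary noise does not increase them, because the loss is convex.

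Take $\gamma=0$ if $\Gamma=0$, and let $\gamma\uparrow\Gamma$ otherwise. ∎

## 7. Proof of the Lower Bound in Theorem 3.2

If $\Gamma=1$, Lemma 4.2 suffices. Assume $\Gamma<1$. Put
$$\epsilon_1=\epsilon_0\Big(1+\frac1{\log p}\Big),\qquad\mu=\epsilon_1\beta\sqrt n,\qquad \mathcal I=[\mu,\ \mu+\lceil L\rceil].$$
Let $\bar\nu$ be uniform on $\{\mu,\mu+1,\dots,\mu+\lceil L\rceil\}$, and let $\Lambda=p\phi+s\,\phi*\bar\nu$. Define
$$\mathcal R=\inf_{g\in L^2(\Lambda)}\Big\{\Big(\int g^2\Lambda\Big)^{1/2}+s\max_{\theta\in\mathcal I}|\mathbb E_\theta g-\mathbb E_0g-\theta|\Big\}.$$

**Lemma 7.1.** *For every $\gamma>\Gamma$, we have $\mathcal R\ge s^{1-\gamma/2}$ for all large $n$.*

*Proof.* Suppose not. Then, along a subsequence, some $g$ makes the expression in braces smaller than $s^{1-\gamma/2}$. We construct $u\in\mathcal S$ that reaches the value $\gamma$ at a real point $x\ge-\lambda$. Since $\Gamma<1$, this contradicts the definition of $\Gamma$.

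Put $w_0=\sqrt{2\log(p/s)}=\lambda_n\sqrt L$ and $w=w_0+\sqrt L\,v$. In the coordinate $v$, the interval $\mathcal I$ becomes an interval $\mathcal I_n$ whose endpoints tend to $t$ and $\infty$. We have $\Lambda(w)\ge cL^{-1}s^{1+J_n(v)}$, where
$$J_n(v)=\tfrac12\max\{\lambda_n^2-(\lambda_n+v)^2,\ -\mathrm{dist}(v,\mathcal I_n)^2\}.$$

Define $W_n$ from $J_n$ as in Section 2.5. The function $v\mapsto(x-v)^2+J_n(v)$ is $1$-strongly convex, and its minimizer stays bounded for bounded $x$. Also $\liminf J_n(v_n)\ge J(v)$ whenever $v_n\to v$. Thus $W_n\ge W-o(1)$ locally uniformly.

Consider the entire function
$$F(z)=\int g(w)\,\phi(w-w_0-\sqrt Lz)\,dw .$$
By the Cauchy–Schwarz inequality and strong convexity,
$$|F(z)|^2\le CL^{3/2}s^{1-\gamma+y^2}\int s^{-(x-v)^2-J_n(v)}\,dv\le s^{Q(z)-\gamma+o(1)},\tag{18}$$
locally uniformly. Cauchy's estimates on discs of radius $1/L$ give the same bound for $F'$ and $F''$.

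The function $F_1(z)=F(z)-\mathbb E_0g-w_0-\sqrt Lz$ satisfies $|F_1|^2\le s^{-\gamma}$ on $\mathcal I_n$. It is locally bounded by a power of $s$. Apply Lemma 5.2 to $\gamma+L^{-1}\log|F_1|^2$, and then apply Cauchy's estimates. On each bounded set of points within distance $1/2$ of $[t,\infty)$, we get
$$|F'(z)-\sqrt L|^2+|F''(z)|^2\le s^{-\gamma+C\,\mathrm{dist}(z,[t,\infty))^{1/2}+o(1)}.\tag{19}$$

By Lemma 5.1(d), there is a real $x_1$ with $-\lambda\le x_1<t$ and $Q(x_1)\le0$. Then $F'(x_1)\to0$ by (18), while $F'(t+1)=\sqrt L+o(1)$ by (19). So $|F''|\ge1$ somewhere on $[x_1,t+1]$. The subharmonic functions
$$u_n=\gamma+L^{-1}\log|F''|^2$$
are therefore locally uniformly bounded above, and $\max_{[x_1,t+1]}u_n\ge\gamma$.

We use Theorem 4.1.9 of Hörmander (1990b). A sequence of subharmonic functions that is locally uniformly bounded above, and does not tend locally uniformly to $-\infty$, has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $u$. Along this subsequence, $\limsup\max_Ku_n\le\max_Ku$ for every compact set $K$.

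By (18), (19) and the sub-mean value property, the limit $u$ lies in $\mathcal S$. It satisfies $\max_{[x_1,t+1]}u\ge\gamma$, as required. ∎

*Proof of the lower bound.*

*Step 1: two priors for one entry.* The number $\mathcal R$ is a distance in the Banach space $L^2(\Lambda)\times C(\mathcal I)$, with norm $\|g\|_{L^2(\Lambda)}+s\max|f|$. Namely, it is the distance from $(0,\ \theta\mapsto\theta)$ to the subspace of pairs $(g,\ \theta\mapsto\mathbb E_\theta g-\mathbb E_0g)$.

By the Hahn–Banach and Riesz theorems, there is a signed measure $\nu=\nu_+-\nu_-$ on $\mathcal I$ with
$$|\nu|(\mathcal I)\le s,\qquad\int\theta\,d\nu=\mathcal R,\qquad\int\frac{(\phi*\nu-\nu(\mathcal I)\phi)^2}{\Lambda}\le1 .$$

Let $q=\lfloor p/2\rfloor$. Let $\Pi_\pm$ be the probability measures that equal $(s\bar\nu+\nu_\pm)/(4q)$ on $\mathcal I$ and have their remaining mass at zero. Then $\Pi_\pm(\mathcal I)\le s/(2q)$ and $\phi*\Pi_\pm\ge\Lambda/(4q)$. Hence
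$$\chi^2(\phi*\Pi_+,\ \phi*\Pi_-)\le\frac1{4q}.$$
The $q$-fold products of these two mixtures have total variation distance at most $\frac12(e^{1/4}-1)^{1/2}<0.3$.

*Step 2: a prior on DAG models.* Make the first $q$ variables independent roots with variance $\epsilon_1$. Make the next $q$ variables their children, with residual variance $\epsilon_1^{-1}$. A remaining variable, if any, is isolated and has variance $1$.

Independently for each child $j$, choose a fair sign. Draw $\theta_{j1},\dots,\theta_{jq}$ independently from the corresponding $\Pi_\pm$, and put $a_{jl}=\theta_{jl}/(\epsilon_1\sqrt n)$.

Condition (A3) always holds. By Chernoff's bound, (A2) and (A4) hold with probability at least $1-pe^{-s/6}\to1$. On that event,
$$\|A\|\le s\|A\|_{\max}\lessapprox s/\sqrt n=o(1/\log p),$$
so (A1) holds as well.

*Step 3: reduction of one row to a sequence model.* Fix a child $j$. The prior is independent across rows. So, given the root columns, the other children carry no information about row $j$.

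After rescaling, the relevant data are $n$ independent copies of
$$Z\sim N_q(0,I),\qquad X=b^TZ+N(0,1),\qquad b=\theta_j/\sqrt n .$$
With prior probability tending to one, $\|b\|_2^2\lessapprox s/n$.

Compare this model with the reversed model $X\sim N(0,1)$, $Z=bX+N_q(0,I)$. The two covariance matrices are close to the identity, and they differ by $\sqrt2\|b\|_2^2$ in Frobenius norm. For $n$ observations, the Kullback–Leibler divergence is therefore $O(n\|b\|_2^4)=o(1)$.

In the reversed model, let $\mathbf x\in\mathbb R^n$ and $\mathbf Z\in\mathbb R^{n\times q}$ be the data. The pair $(\mathbf x,\ \mathbf Z^T\mathbf x/\|\mathbf x\|_2)$ is sufficient. Given $\mathbf x$, its second component has law $N_q(\|\mathbf x\|_2b,I)$. Replacing $\|\mathbf x\|_2$ by $\sqrt n$ costs a divergence $O(\|b\|_2^2)=o(1)$, and leaves the model $N_q(\theta_j,I)$.

By Step 1, the laws of the full data under the two signs of row $j$ have total variation distance at most $0.3+o(1)$.

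*Step 4: row sums.* Let $T_j=\sum_l\theta_{jl}$. Its means under the two signs differ by $\mathcal R/4$. Under either sign, its variance is at most
$$s(\mu+\lceil L\rceil)^2=s^{1+o(1)}.$$
This is $o(\mathcal R^2)$, by Lemma 7.1 and $\Gamma<1$.

An estimator of $T_j$ with error below $\mathcal R/16$ would therefore identify the sign, outside an event of vanishing probability. By Step 3, every test of the sign errs with probability at least $0.35-o(1)$. So every estimator $\widehat T_j$ has error at least $\mathcal R/16$ with probability at least $1/3$ under the prior.

Given any $\widehat A$, let $\widehat T_j$ be $\epsilon_1\sqrt n$ times the $j$th row sum of its child–root block. Applying the error block to the vector of ones gives
$$\epsilon_1\sqrt n\,\|\widehat A-A\|\ge\frac1q\sum_j\min\Big\{|\widehat T_j-T_j|,\ \frac{\mathcal R}{16}\Big\}.$$
The right side has expectation at least $\mathcal R/48$ and is bounded by $\mathcal R/16$. Conditioning the prior on $\mathcal U(s,\beta)$ changes this expectation by $o(\mathcal R)$. Hence $\mathfrak M_A\ge c\,\mathcal R/\sqrt n$.

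The child–root block of $\Omega$ is $-\epsilon_1$ times that of $A$. The same argument therefore gives $\mathfrak M_\Omega\ge c\,\mathcal R/\sqrt n$. Apply Lemma 7.1 and let $\gamma\downarrow\Gamma$. ∎
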